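# Limits of local selection in cost-reference particle filtering with memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cost-reference particle filtering (CRPF) uses $M$ particles to minimize a cost that is accumulated with a memory factor $\lambda$. Local selection has been proposed as a parallel substitute for global resampling, and we determine what this substitution costs. Suppose that costs are additive and preserved by selection, and that a propagated particle comes within $u$ of the best incremental cost with probability $O(u^\alpha)$. If every particle has at most $D$ expected offspring per step, the expected gap between the best cost found and the optimum at time $t$ is at least a constant times
$$D^{-1/\alpha}\max_{1\le k\le t}k\,\lambda^{(k-1)/2}(D/M)^{1/(\alpha k)} .$$
Under a matching lower bound on that probability, and when $D$ divides $M$, disconnected groups of $D$ particles attain this order, with constants independent of $M$, $D$, $t$ and $\lambda$. For fixed $0<\lambda<1$, no scheme with bounded $D$ then has a polynomial rate uniformly in time, whereas global selection does. Under regularity and reachability conditions, we also find the exact asymptotic gap of local selection, with blind risks and the usual generating function, on every regular network of fixed degree $D$. It does not depend on the topology, and it improves on no selection at all only by the factor $D^{1/\alpha}$.

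*Keywords:* Sequential Monte Carlo; Particle filtering; Local selection; Dynamic optimization; Lower bounds

## 1. Introduction

Online estimation in a dynamical system can often be posed as the minimization of a cost that is updated with each observation. Cost-reference particle filtering (CRPF) [1] addresses this problem with a population of $M$ random paths, which are repeatedly selected and extended. Past costs are discounted by a memory factor $\lambda$, and no probabilistic model of the system is needed.

Selection is the step that hinders parallel implementation. Míguez [2] studied a local scheme in which each processor on a ring chooses between its own particle and that of its predecessor. His analysis has two parts. The first concerns polynomial convergence, in $M$, of the best *incremental* cost. The second argues that both local and global selection are *proper*, meaning that they do not asymptotically increase a weighted mean risk. Neither part gives a rate for the *accumulated* cost, which is what the algorithm is designed to minimize, and neither separates the two schemes. How often selection should be performed is left open.

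Later work established convergence of related minimization algorithms [3] and of particle approximations to maximum a posteriori paths, with a bound on the number of particles needed for a given accuracy [4]. Restricted interaction has mostly been studied for Bayesian filtering [5]. There the topology matters: local exchange can be unstable [6], while suitable bounded-degree expanders retain the Monte Carlo rate uniformly in time under mixing assumptions [7]. A lower bound on the number of particles needed for sampling, nearly logarithmic in the horizon, appears in [8]. To our knowledge, no earlier result quantifies the effect of restricted selection on the accumulated cost. We show that for this objective no bounded-degree network retains any polynomial rate uniformly in time.

Several of our tools are classical. Counting lineages in expectation comes from branching random walks [9,10]. Bounds on the expected number of offspring, or reproductive rate, are used to prove runtime lower bounds for evolutionary algorithms [11]. Small deviations of independent sums with geometric weights have a long history [12,13], and that theory describes the case of no selection and independent, identically distributed increments. Our contributions are a bound for all selection rules that is sharp uniformly in the parameters, and exact asymptotics for the interacting algorithm.

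Section 2 describes the algorithm and the assumptions. Section 3 contains the lower bound (Theorem 1), a scheme that attains it when the optimum is reachable in one step (Theorem 2), and the exact analysis of local selection with blind risks (Theorem 3). Section 4 treats two examples, and Section 5 concludes. The main proofs are in the appendices.

## 2. Cost-reference particle filtering

### 2.1. Problem statement

Fix observations $y_1,y_2,\ldots$, a state space $\mathcal X$ and a memory factor $0<\lambda\le1$. The cost of a path is
$$C(x_{0:t},y_{1:t})=\sum_{s=1}^t\lambda^{t-s}\triangle C(x_s,y_s),$$
where each incremental cost is bounded below. Let $C_t^{\rm opt}$ be its infimum over paths, and let
$$d_t(x)=\triangle C(x,y_t)-\inf_{x'}\triangle C(x',y_t)\ge0 .$$
The *gap* of a path is $C-C_t^{\rm opt}=\sum_{s=1}^t\lambda^{t-s}d_s(x_s)$.

### 2.2. General algorithm

The $M$ initial particles are arbitrary and have zero cost. Let $\mathcal F_t$ be the history up to time $t$. Step $t$ has two parts.

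(a) **Selection.** Each index $i$ receives a parent $\pi_t^{(i)}\in\{1,\ldots,M\}$ and inherits its path and cost. The history after selection is denoted by $\hat{\mathcal F}_{t-1}$.

(b) **Propagation.** Given $\hat{\mathcal F}_{t-1}$, the new states $x_t^{(i)}$ are independent. Each has law $P_t(\cdot\,|x)$, where $x$ is the state of its parent.

Thus costs are preserved by selection, as in [2, Tables 5–7]. With $\xi_t^{(i)}=d_t(x_t^{(i)})$, the gaps of the particles satisfy
$$G_t^{(i)}=\lambda G_{t-1}^{(\pi_t^{(i)})}+\xi_t^{(i)},\qquad G_0^{(i)}=0 .$$
We study the best gap $G_t=\min_iG_t^{(i)}$ and the current state $x_t^{\min}$ of a particle that attains it.

The generating function used for tracking in [2, Eq. (32)], applied to the *blind* risk (the current cost), gives the weights
$$\mu_t^{(j)}=\big(G_t^{(j)}-G_t+1/M\big)^{-3}.\tag{1}$$
They involve only differences of costs, so they can be computed without knowing $C_t^{\rm opt}$.

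### 2.3. Fan-out

Let $O_t^{(j)}=|\{i:\pi_t^{(i)}=j\}|$. The selection at time $t$ has *fan-out at most* $D$, where $1\le D\le M$, if
$$E\big[O_t^{(j)}\,\big|\,\mathcal F_{t-1}\big]\le D\quad\text{a.s., for all }j.$$
This restricts copying only. The rule may use all particles and all observations, including future ones. Table 1 gives examples.

**Table 1.** Fan-out of some selection methods

| Method | Bound on the fan-out |
|---|---|
| No selection | $1$ |
| Local selection of [2], with any risk and generating function | $2$ |
| At most $r$ hops per step on a network of maximum degree $\Delta$ | $(\Delta+1)^r$ |
| Each processor copies one of $D$ uniformly polled particles | $D$ |
| Multinomial selection with weights within a factor $D$ of each other | $D$ |
| Any method | $M$ |

### 2.4. Regularity conditions

Let $F_t(u|x)=P_t(\{d_t\le u\}\,|\,x)$, and fix $\alpha>0$. Each result uses some of the following conditions, in which $a$, $b$, $a_0$ and $B$ are positive constants.

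**(A1)** $F_t(u|x)\le au^\alpha$ for all $t$, $x$ and $u\ge0$.

**(A2)** $F_t(u|x)\ge\min\{1,bu^\alpha\}$ for all $t$, $x$ and $u\ge0$.

**(A3)** For every $\delta\in(0,1)$ there is $u_\delta>0$ such that, for all $t$ and $0\le u\le u_\delta$,
$$F_t(u|x)\le(1+\delta)a_0u^\alpha\quad\text{for all }x,$$
$$F_t(u|x)\ge(1-\delta)a_0u^\alpha\quad\text{if }t\ge2\text{ and }d_{t-1}(x)\le u_\delta .$$

**(A4)** We have $d_t\le B$ for all $t$. For every $u>0$ there are $m\ge1$ and $p>0$ with the following property. For each $s\ge0$ there are sets $S_0=\mathcal X,S_1,\ldots,S_m$ such that $d_{s+m}\le u$ on $S_m$, and $P_{s+j}(S_j|x)\ge p$ for $x\in S_{j-1}$, $1\le j\le m$.

Condition (A1) holds when the propagation densities are uniformly bounded and $\{d_t\le u\}$ has volume $O(u^\alpha)$ uniformly in $t$. A nondegenerate smooth minimum in dimension $n$ gives $\alpha=n/2$. Condition (A2) is strong, because it makes the optimum reachable in one step. Conditions (A3) and (A4) allow short moves, a moving optimum and several local minima (see Section 4).

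## 3. Selection methods

### 3.1. A lower bound for all methods

Define
$$\varepsilon_k(a)=\lambda^{(k-1)/2}\left[\frac{\Gamma(1+\alpha k)}{\big(a\Gamma(1+\alpha)\big)^kMD^{k-1}}\right]^{1/(\alpha k)}\tag{2}$$
and
$$\Phi=D^{-1/\alpha}\max_{1\le k\le t}k\,\lambda^{(k-1)/2}\,(D/M)^{1/(\alpha k)}.\tag{3}$$

**Theorem 1.** *Assume* (A1), *and let $1\le k\le t$. If the selections at times $t-k+2,\ldots,t$ have fan-out at most $D$, then*
$$P\{G_t\le\varepsilon\}\le\big(\varepsilon/\varepsilon_k(a)\big)^{\alpha k}\quad\text{for all }\varepsilon>0.\tag{4}$$
*If all selections have fan-out at most $D$, then*
$$E[G_t]\ge c_\alpha\,a^{-1/\alpha}\,\Phi,\qquad c_\alpha=\frac{\alpha^2}{e(1+\alpha)\Gamma(1+\alpha)^{1/\alpha}}.\tag{5}$$

The proof is in Appendix A.

The term $k=1$ is the rate $M^{-1/\alpha}$ of pure random search [14]. The same count shows that the expected number of particles with $\xi_t^{(i)}\le M^{-\psi}$ is at most $aM^{1-\alpha\psi}$. Hence the range $0<\psi<1$ in [2, Theorem 1] must be reduced when $\alpha>1$ and the minimizer is reachable. The terms $k\ge2$ describe the effect of memory and have three consequences.

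*Communication.* Let $\lambda<1$, $\ell=\log(1/\lambda)$ and $\kappa'=\sqrt{2\log(M/D)/(\alpha\ell)}$. For $t\ge\kappa'+1$, the term $k=\lfloor\kappa'\rfloor+1$ gives
$$E[G_t]\ge c_\alpha(aD)^{-1/\alpha}\exp\Big\{-\sqrt{(2\ell/\alpha)\log(M/D)}\Big\}.\tag{6}$$
With bounded fan-out, keeping the expected gap below $\varepsilon$ at all times therefore requires
$$\log M\ge(1-o(1))\,\frac{\alpha\log^2(1/\varepsilon)}{2\ell}\qquad(\varepsilon\to0).$$
A time-uniform rate $O(M^{-\psi})$ requires $D\ge M^{\alpha\psi-o(1)}$. On a bounded-degree network, particles must then be able to travel $\Omega(\log M)$ hops per observation. The term $k=2$ shows that the full rate $O(M^{-1/\alpha})$ requires $D=\Omega(M)$.

*Full memory.* If $\lambda=1$, the term $k=t$ gives $\liminf_{t\to\infty}E[G_t]/t\ge c_\alpha(aD)^{-1/\alpha}$. This floor does not depend on $M$.

*Skipping selection.* Suppose that an algorithm decides adaptively whether to select, and uses any method when it does. Let $H$ be the event that it skips the last $k-1$ selections up to time $t$. On $H$ it agrees with the algorithm that uses the same randomness and is forced to skip them. So (4) with $D=1$ bounds $P(\{G_t\le\varepsilon\}\cap H)$. In particular, one skipped selection limits the rate at that step to $M^{-1/(2\alpha)}$. For the accumulated cost, this bears on the triggering question in [2, Section 3.1]: the optimal rate is available only at steps where selection is performed.

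The proof of Theorem 1 uses only two facts about the increments. The gap dominates a discounted sum of adapted variables $\xi_s\ge0$ along the lineage, and
$$P\{\xi_s^{(i)}\le u\,|\,\hat{\mathcal F}_{s-1}\}\le au^\alpha.\tag{7}$$
This gives two extensions. Let $V_n$ be the volume of the unit ball in $\mathbb R^n$.

**Remark 1 (adaptive propagation).** Let $\triangle C(x,y)=\|x-y\|^2$ on $\mathbb R^n$, and let the observations be random. Suppose that $y_t$ has a conditional density at most $K$ given the past, the selection and the new particles. Then (7) holds with $\alpha=n/2$ and $a=KV_n$, however the particles were placed. Adaptive step sizes cannot avoid the bound in this setting.

**Remark 2 (costs that couple consecutive states).** Let the increments be functions $\triangle C(x_{s-1},x_s,y_s)$ on $\mathbb R^n\times\mathbb R^n$ that are finite, bounded below, jointly convex, and $\sigma$-strongly convex in $x_s$. Let the propagation densities be at most $K$. For fixed $t$, put $W_t=0$ and
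$$W_{s-1}(x)=\min_{x'}\{\lambda^{t-s}\triangle C(x,x',y_s)+W_s(x')\}.$$
These functions are convex. Define
$$\xi_s=\triangle C(x_{s-1},x_s,y_s)+\lambda^{s-t}\big(W_s(x_s)-W_{s-1}(x_{s-1})\big).$$
Then $\sum_s\lambda^{t-s}\xi_s=C-W_0(x_0)\le C-C_t^{\rm opt}$. As a function of $x_s$, $\xi_s$ is $\sigma$-strongly convex with minimum zero, so $\{\xi_s\le u\}$ lies in a ball of radius $\sqrt{2u/\sigma}$. Theorem 1 therefore holds with $\alpha=n/2$ and $a=KV_n(2/\sigma)^{n/2}$.

These bounds concern the paths held by the particles. They do not apply to post-processing that recombines states from different lineages, such as the Viterbi search of [4,15].

### 3.2. A method that attains the bound

Suppose that $D$ divides $M$. *Group selection* splits the indices into $M/D$ fixed groups of size $D$. At each step, all members of a group copy its lowest-cost particle, with ties broken by index. The groups never exchange particles.

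**Theorem 2.** *Assume* (A2). *There is a constant $K_\alpha$, depending only on $\alpha$, such that group selection satisfies*
$$E[G_t]\le K_\alpha\,b^{-1/\alpha}\,\Phi$$
*for all $M$, all divisors $D$ of $M$, all $t\ge1$ and all $0<\lambda\le1$.*

The proof is in Appendix B.

Under (A1) and (A2), $\Phi$ is thus the optimal order for every such choice of parameters. No network or selection rule with the same fan-out improves on disconnected groups by more than a constant factor.

### 3.3. Global versus local selection

*Global selection* draws all parents independently from the whole population, with probabilities proportional to (1). It has a polynomial rate.

**Proposition 1.** *Assume* (A2) *and $\lambda<1$. For global selection with the weights* (1),
$$\sup_tE[G_t]\le\frac1{1-\lambda}\left[\lambda M^{-2/3}+\Gamma\Big(1+\frac1\alpha\Big)\Big(\frac2{bM}\Big)^{1/\alpha}+\frac{2^{-M}b^{-1/\alpha}}{1-\lambda}\right].\tag{8}$$

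This is also proved in Appendix B.

A *$D$-regular network* is a family of sets $\mathcal N(i)\subset\{1,\ldots,M\}$, $1\le i\le M$, each of size $D$, such that every index belongs to exactly $D$ of them. In *local selection*, each $i$ independently draws its parent from $\mathcal N(i)$ with probabilities proportional to (1). The ring of [2] has $\mathcal N(i)=\{i-1,i\}$ modulo $M$, and $\mathcal N(i)=\{i\}$ means no selection.

For $\lambda<1$ and $\ell=\log(1/\lambda)$, put
$$\kappa=\sqrt{\frac{2\log M}{\alpha\ell}},\qquad g_M=\frac{\alpha\,\kappa\,\lambda^{\kappa-1/2}}{e\,\big(a_0\Gamma(1+\alpha)D\big)^{1/\alpha}}.\tag{9}$$

**Theorem 3.** *Assume* (A3) *and* (A4). *Fix $0<\lambda<1$ and an integer $D\ge1$. Let $M\to\infty$, with arbitrary initial particles and arbitrary times $t=t_M\ge\kappa$.*

(i) *For any selection methods with fan-out at most $D$, and any $0<c<1$, we have $P\{G_t\le cg_M\}\to0$.*

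(ii) *For local selection with the weights* (1) *on any sequence of $D$-regular networks,*
$$G_t/g_M\to1\quad\text{in probability}.$$

(iii) *In the setting of* (ii),
$$\frac{\log d_t(x_t^{\min})}{\log g_M}\to1\quad\text{in probability}.$$

*Parts* (ii) *and* (iii) *also hold if each $i$ copies the lowest-cost particle in $\mathcal N(i)$, with ties broken by index.*

The proof is in Appendix C.

Local selection is therefore asymptotically optimal for its fan-out, including the constant. Rings, expanders and disconnected groups of the same degree have the same asymptotic gap. Comparing $D=2$ with $D=1$ shows that the whole benefit of the ring scheme, relative to never selecting, is the factor $2^{1/\alpha}$. By (iii), the slow rate also affects the estimate of the current state. We do not claim (ii) or (iii) for the predictive risk of [2], although Theorem 1 and part (i) cover it.

## 4. Application examples

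### 4.1. Tracking a moving minimum

Let $\mathcal X=[0,1]^n$ with the maximum norm. As in [2, Table 12], a particle moves uniformly within the part of $\mathcal X$ at distance at most $\rho$ from its parent. Let $d_t(x)=f(x-z_t)$, where
$$z_t\in[3\rho,1-3\rho]^n\quad(t\ge0),\qquad\|z_t-z_{t-1}\|\le v<\rho .$$
Suppose that $f$ is continuous, $f(0)=0$, and $f>0$ elsewhere. Suppose also that $f(x)/q(x)\to1$ as $x\to0$, where $q$ is continuous, positive away from zero, and positively homogeneous of degree $\gamma>0$. Then (A3) and (A4) hold with
$$\alpha=n/\gamma,\qquad a_0=\operatorname{vol}\{q\le1\}/(2\rho)^n .$$

To check (A3), put $w=(\rho-v)/2$. For small $u$, the set $\{d_t\le u\}$ lies within distance $w$ of $z_t$ and has volume $(1+o(1))u^\alpha\operatorname{vol}\{q\le1\}$. A box of radius $\rho$ that meets it is contained in $\mathcal X$. If $d_{t-1}(x)$ is small enough, the box around $x$ contains the whole set, because $v+2w=\rho$.

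To check (A4), note that $f$ is bounded on $[-1,1]^n$. Choose $0<r\le w/2$ with $f\le u$ on the ball of radius $r$. For $0\le j\le m=\lceil1/w\rceil$, let $S_j$ consist of the points of $\mathcal X$ within distance $\max\{r,1-jw\}$ of $z_{s+j}$. From $x\in S_{j-1}$, move a distance $\rho-w/2$ towards $z_{s+j}$, stopping if it is reached. The points of $\mathcal X$ within distance $r$ of the resulting point lie in both $S_j$ and the propagation box. Hence $p=(r/(2\rho))^n$ suffices.

By Theorem 3(iii), local selection with $0<\lambda<1$ and $t\ge\kappa$ satisfies
$$\|x_t^{\min}-z_t\|=\exp\left\{-(1+o_P(1))\sqrt{\frac{2\log(1/\lambda)\log M}{n\gamma}}\right\}.$$
The error decreases more slowly than every power of $M$, even when the minimum does not move.

### 4.2. Numerical values

Let $\mathcal X$ be a circle of unit length, let $\triangle C(x,y)=2\operatorname{dist}(x,y)$, and propagate uniformly on the circle. Then $F_t(u|x)=\min\{u,1\}$, so (A1)–(A4) hold with $\alpha=a=b=a_0=1$. Take $\lambda=0.9$, the value used for tracking in [2], and require $P\{G_t\le0.1\}\ge1/2$ at a time $t\ge54$.

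For global selection with $M=4000$, (8) gives $E[G_t]<0.041$. The requirement follows from Markov's inequality.

For any method with fan-out at most two, (4) with $k=54$ shows that the requirement forces
$$M\ge54!\,(0.9)^{1431}\,5^{54}>10^{43}.$$

## 5. Conclusions

For additive costs preserved by selection, and under (A1) and (A2), the best accuracy available to CRPF is governed by the fan-out through (3). With positive memory, bounded fan-out rules out every time-uniform polynomial rate. Under (A3) and (A4) with $\lambda<1$, local selection with blind risks and the weights (1) makes asymptotically optimal use of its fan-out, yet gains only a constant factor over independent paths. Changing the topology, the risk or the generating function cannot remove this limit. Within the class studied here, a polynomial rate requires that a good particle can be copied to polynomially many processors in one time step.

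## Appendix A. Proof of Theorem 1

We count the lineages whose last $k$ increments are small. Set $T_{t-k}^{(i)}=0$ and
$$T_s^{(i)}=T_{s-1}^{(\pi_s^{(i)})}+\lambda^{t-s}\xi_s^{(i)},\qquad t-k<s\le t .$$
Then $T_t^{(i)}\le G_t^{(i)}$. Let $\nu_s(w)=E|\{i:T_s^{(i)}\le w\}|$. By (7), which follows from (A1),
$$\nu_{t-k+1}(w)\le Ma\lambda^{-\alpha(k-1)}w^\alpha .$$
For $s\ge t-k+2$, condition first on $\hat{\mathcal F}_{s-1}$ and then on $\mathcal F_{s-1}$. This gives
$$\begin{aligned}\nu_s(w)&\le a\lambda^{-\alpha(t-s)}E\sum_jO_s^{(j)}\big(w-T_{s-1}^{(j)}\big)_+^\alpha\\&\le Da\lambda^{-\alpha(t-s)}E\sum_j\big(w-T_{s-1}^{(j)}\big)_+^\alpha\\&=Da\lambda^{-\alpha(t-s)}\int_0^w\alpha(w-z)^{\alpha-1}\nu_{s-1}(z)\,dz .\end{aligned}$$
The beta integral
$$\int_0^w\alpha(w-z)^{\alpha-1}z^\beta\,dz=\frac{\Gamma(1+\alpha)\Gamma(1+\beta)}{\Gamma(1+\alpha+\beta)}\,w^{\alpha+\beta}\tag{A.1}$$
and induction yield, for $1\le m\le k$,
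$$\nu_{t-k+m}(w)\le MD^{m-1}\,\frac{\big(a\Gamma(1+\alpha)\big)^mw^{\alpha m}}{\Gamma(1+\alpha m)}\prod_{j=k-m}^{k-1}\lambda^{-\alpha j}.\tag{A.2}$$
Since $P\{G_t\le\varepsilon\}\le\nu_t(\varepsilon)$, the case $m=k$ proves (4). For later use, note that (A.2) for $w\le\varepsilon$ needs (A1) only for $u\le\varepsilon\lambda^{-(k-1)}$.

By (4),
$$E[G_t]\ge\int_0^{\varepsilon_k(a)}\Big(1-\big(\varepsilon/\varepsilon_k(a)\big)^{\alpha k}\Big)d\varepsilon\ge\frac\alpha{1+\alpha}\,\varepsilon_k(a).$$
Also $\Gamma(1+z)\ge\int_z^\infty x^ze^{-x}dx\ge(z/e)^z$. Substituting this into (2) and maximizing over $k$ gives (5). □

## Appendix B. Proofs of Theorem 2 and Proposition 1

### B.1. Theorem 2

Let $N=M/D$, and condition on the initial particles. The groups then evolve independently. At each step, the best gap in a group is multiplied by $\lambda$ and increased by the smallest of its $D$ new increments. By (A2), that increment exceeds $u$ with conditional probability at most $\exp(-bDu^\alpha)$.

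By successive conditioning, the best gap in a group is stochastically dominated by $(bD)^{-1/\alpha}S$, where
$$S=\sum_{j=0}^{t-1}\lambda^j\zeta_j^{1/\alpha}$$
and the $\zeta_j$ are independent standard exponential variables. For real $\omega\ge1$, let
$$\varphi(\omega)=\max_{1\le k\le t}k\lambda^{(k-1)/2}\omega^{-1/(\alpha k)}.$$
It suffices to show that the minimum $S_*$ of $N$ independent copies of $S$ has mean at most $K_\alpha\varphi(N)$.

We first prove that, with $K=14\,\Gamma(1+1/\alpha)$,
$$P\{S\le K\varphi(\omega)\}\ge\frac1{2\omega}\quad(\omega\ge1),\qquad E[S]\le\frac K2\varphi(1).\tag{B.1}$$
The argument is a change of measure chosen by reverse water-filling [16]. By continuity there is $\theta\in(0,1]$ such that the numbers $r_j=\max\{1,\lambda^j/\theta\}^\alpha$, $0\le j<t$, have product $\omega$. Put
$$w_j=\lambda^jr_j^{-1/\alpha}=\min\{\lambda^j,\theta\}.$$
Let $Q$ be the law under which the $\zeta_j$ are independent exponentials with rates $r_j$. Its density with respect to $P$ is at most $\omega$, and $E_Q[S]=\Gamma(1+1/\alpha)\sum_jw_j$. Markov's inequality under $Q$ gives
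$$P\{S\le2E_Q[S]\}\ge\frac1{2\omega}.$$
Since $Q=P$ when $\omega=1$, both parts of (B.1) will follow from $\sum_jw_j\le7\varphi(\omega)$.

Let $k\ge1$ be the number of indices $0\le j<t$ with $\lambda^j\ge\theta$. Then $r_j=1$ for $j\ge k$, and $w_j$ is nonincreasing. For $k\le m\le t$, therefore,
$$\varphi(\omega)\ge m\lambda^{(m-1)/2}\omega^{-1/(\alpha m)}=m\Big(\prod_{j<m}w_j\Big)^{1/m}\ge mw_{m-1}.\tag{B.2}$$
The case $m=k$ gives $\sum_{j<k}w_j=k\theta\le\varphi(\omega)$.

If $k<t$, then $\lambda<1$. Let $h=\min\{t-k,\lfloor1/(1-\lambda)\rfloor\}$, so that $\lambda^{h-1}\ge\lambda^{\lambda/(1-\lambda)}\ge1/e$. Applying (B.2) with $m=k+h$ gives
$$\sum_{j=k}^{t-1}w_j\le\lambda^k\min\Big\{t-k,\frac1{1-\lambda}\Big\}\le2h\lambda^k\le2e\,\varphi(\omega).$$
As $1+2e<7$, this proves (B.1).

Now let $s_0=K\varphi(N)$. For $1\le r\le N$ we have $\varphi(N/r)\le r^{1/\alpha}\varphi(N)$, so
$$P\{S_*>s_0r^{1/\alpha}\}\le\Big(1-\frac r{2N}\Big)^N\le e^{-r/2}.$$
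For $x\ge s_0N^{1/\alpha}\ge K\varphi(1)$ we have $P\{S>x\}\le1/2$, and hence $P\{S_*>x\}\le2^{1-N}P\{S>x\}$. Integrating these bounds and using (B.1),
$$E[S_*]\le s_0\Big(1+\int_1^\infty e^{-z^\alpha/2}dz+2^{-N}N^{1/\alpha}\Big).$$
The factor in parentheses is bounded by a constant depending only on $\alpha$. □

### B.2. Proposition 1

The best particle at time $t-1$ has weight $M^3$. Each particle with gap above $G_{t-1}+M^{-2/3}$ has weight at most $M^2$, so their total weight is at most $M^3$. Each index therefore chooses a parent with gap at most $G_{t-1}+M^{-2/3}$ with probability at least $1/2$.

Let $Y=(G_t-\lambda G_{t-1}-\lambda M^{-2/3})_+$. Conditional independence and (A2) give
$$P\{Y>u\}\le\big(1-\tfrac12\min\{1,bu^\alpha\}\big)^M\le e^{-bMu^\alpha/2}+2^{-M}.$$
By (A2), all increments are a.s. at most $b^{-1/\alpha}$, so $Y\le b^{-1/\alpha}/(1-\lambda)$. Integrating over $u$ shows that $E[G_t]-\lambda E[G_{t-1}]$ is at most the bracket in (8). Iteration from $G_0=0$ completes the proof. □

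## Appendix C. Proof of Theorem 3

### C.1. Preliminaries and part (i)

Since $\log M=\alpha\ell\kappa^2/2$,
$$\lambda^{k/2}M^{-1/(\alpha k)}=\lambda^\kappa\exp\{-\ell(k-\kappa)^2/(2k)\}.$$
Stirling's formula gives $\Gamma(1+\alpha k)^{1/(\alpha k)}\sim\alpha k/e$. Hence, for fixed $a'>0$,
$$\varepsilon_k(a')=(1+o(1))(a_0/a')^{1/\alpha}g_M\quad\text{whenever }k=\kappa+O(\log\kappa).\tag{C.1}$$

In each part of the proof, $\varepsilon$ is a constant multiple of $g_M$, $u>0$ is a constant, and $k$ is the integer defined by
$$u\lambda^k<\varepsilon\le u\lambda^{k-1}.\tag{C.2}$$
Then $k=\kappa-\ell^{-1}\log\kappa+O(1)$. So (C.1) applies, $k\to\infty$, and $t-k\to\infty$.

For (i), fix $\delta\in(0,1)$, and take $\varepsilon=(1+\delta)^{-2/\alpha}g_M$ and $u=u_\delta$. By (C.2), (A3) and the note after (A.2), inequality (4) holds with $a=(1+\delta)a_0$. Thus
$$P\{G_t\le\varepsilon\}\le\big((1+\delta)^{-1}+o(1)\big)^k\to0 .$$
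As $\delta$ is arbitrary, (i) follows. It includes the lower bound in (ii), because selection on a $D$-regular network has fan-out at most $D$.

### C.2. The upper bound in part (ii)

We follow particles that are much better than all their competitors. Such a particle is copied almost $D$ times on average, and a suitably weighted count of these particles is a concentrated submartingale.

Call two distinct indices *rivals* if they belong to a common set $\mathcal N(i)$. An index and its rivals together number at most $D^2$. Throughout, we use the fact that the pairs $(\pi_s^{(i)},x_s^{(i)})$, $1\le i\le M$, are independent given $\mathcal F_{s-1}$.

Fix $\delta\in(0,1/2)$. Choose $0<\eta\le u_\delta$ with $2a_0D^2\eta^\alpha\le\delta$. Then choose $0<u\le\eta/4$ so small that, for large $M$,
$$(D-1)\Big(\frac{2u+1/M}{\eta-2u}\Big)^3\le\delta.\tag{C.3}$$
Set
$$a'=(1-\delta)^3a_0,\qquad\varepsilon=(1-\delta)^{-2-3/\alpha}g_M,$$
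and define $k$ by (C.2).

Let $I_s^{(i)}$ be the event that $\xi_s^{(l)}>\eta$ for every rival $l$ of $i$. By (A3) and a union bound,
$$P\big(I_s^{(i)}\,\big|\,\mathcal F_{s-1}\big)\ge1-\delta.\tag{C.4}$$
Call $i$ *dominant* at time $s$ if $G_s^{(i)}\le2u$ and $I_s^{(i)}$ occurs.

**Step 1: offspring of a dominant particle.** Let $j\in\mathcal N(i)$ be dominant at time $s-1$. Then $0\le G_{s-1}\le2u$. The weight of $j$ is at least $(2u+1/M)^{-3}$, and every other weight in $\mathcal N(i)$ is at most $(\eta-2u)^{-3}$. By (C.3), $i$ selects $j$ with probability at least $1-\delta$. Under the lowest-cost rule it does so with probability one.

Moreover, $\xi_{s-1}^{(j)}\le2u\le u_\delta$. Combining (A3), (C.4) and conditional independence, we obtain
$$P\big\{\pi_s^{(i)}=j,\ \xi_s^{(i)}\le v,\ I_s^{(i)}\,\big|\,\mathcal F_{s-1}\big\}\ge a'v^\alpha,\qquad0\le v\le u.\tag{C.5}$$

**Step 2: an initial supply.** We show that, for some constant $c>0$ and with probability tending to one, at least $cM$ particles at time $t-k$ are dominant and have gap at most $\delta u$.

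Let $u'=\delta u(1-\lambda)/2$, and take $m$ and $p$ from (A4) at level $u'$. Choose $m'\ge1$ with $\lambda^{m'}B/(1-\lambda)\le\delta u/2$. Put $L=m+m'$ and $s_0=t-k-L$, which is nonnegative for large $M$. Extend the sets $S_0,\ldots,S_m$ for the starting time $s_0$ by setting $S_j=\{d_{s_0+j}\le u'\}$ for $m<j\le L$. By (A3) and (A4),
$$P_{s_0+j}(S_j|x)\ge p':=\min\{p,(1-\delta)a_0(u')^\alpha\}\qquad(x\in S_{j-1},\ 1\le j\le L).$$

Define the sets of possible ancestors of $i$ by $U_L(i)=\{i\}$ and $U_{j-1}(i)=\bigcup_{l\in U_j(i)}\mathcal N(l)$. Say that $i$ *passes stage $j$* if all particles indexed by $U_j(i)$ lie in $S_j$ at time $s_0+j$. At stage $L$, require also $I_{t-k}^{(i)}$.

If $i$ has passed the earlier stages, all possible parents of the indices in $U_j(i)$ lie in $S_{j-1}$. So $i$ passes stage $j$ with conditional probability at least $p_0=(1-\delta)(p')^{D^L}$. If $i$ passes all stages, it is dominant at time $t-k$, with gap at most
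$$\frac{u'}{1-\lambda}+\frac{\lambda^{m'}B}{1-\lambda}\le\delta u .$$

Let $Y_j$ count the indices that pass stages $1,\ldots,j$, with $Y_0=M$. Given $\mathcal F_{s_0+j-1}$, its mean is at least $p_0Y_{j-1}$. Each $U_j(i)$ has at most $D^L$ elements, and by regularity each index belongs to $U_j(i)$ for at most $D^L$ values of $i$. The number of rivals is also bounded. Hence each indicator in $Y_j$ is conditionally independent of all but a bounded number of the others, and the conditional variance is $O(M)$. Applying Chebyshev's inequality $L$ times proves the claim with $c=(p_0/2)^L$.

**Step 3: a submartingale.** For $g\ge0$, define $h_t(g)=\mathbf 1\{g\le\varepsilon\}$ and
$$h_{s-1}(g)=Da'\int_0^\infty h_s(\lambda g+v)\,\alpha v^{\alpha-1}dv,\qquad t-k<s\le t.\tag{C.6}$$
By (A.1) and induction, for $1\le j\le k$,
$$h_{t-j}(g)=\frac{\big(Da'\Gamma(1+\alpha)\big)^j}{\Gamma(1+\alpha j)}\,\lambda^{-\alpha j(j-1)/2}\,(\varepsilon-\lambda^jg)_+^{\alpha j}.\tag{C.7}$$
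These functions are nonincreasing. By (C.2), $h_s$ vanishes on $(u,\infty)$ for $s>t-k$. Since $Da'u^\alpha\le1$, (C.6) then gives $0\le h_s\le1$ for $t-k\le s\le t$.

Let
$$Z_s=\sum_ih_s\big(G_s^{(i)}\big)\,\mathbf 1\{i\text{ is dominant at time }s\}.$$
For $s>t-k$, the indicator can be replaced by that of $I_s^{(i)}$, because $h_s$ vanishes beyond $u$.

Let $j\in\mathcal N(i)$ be dominant at time $s-1$. The function $v\mapsto h_s(\lambda G_{s-1}^{(j)}+v)$ is nonincreasing and vanishes for $v>u$. Integrating (C.5) over its level sets gives
$$E\Big[h_s\big(G_s^{(i)}\big)\,\mathbf 1\{\pi_s^{(i)}=j\}\,\mathbf 1_{I_s^{(i)}}\,\Big|\,\mathcal F_{s-1}\Big]\ge\frac1D\,h_{s-1}\big(G_{s-1}^{(j)}\big).$$
Each $j$ belongs to exactly $D$ sets $\mathcal N(i)$, and each $i$ has one parent. Summing over these pairs,
$$E[Z_s|\mathcal F_{s-1}]\ge Z_{s-1}.\tag{C.8}$$

**Step 4: concentration.** Given $\mathcal F_{s-1}$, the $i$th summand of $Z_s$ lies in $[0,1]$ and depends only on the draws of $i$ and its rivals. It is thus conditionally independent of all but at most $D^4$ summands, itself included. Each remaining covariance is at most its conditional mean, so
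$$\operatorname{Var}(Z_s|\mathcal F_{s-1})\le D^4E[Z_s|\mathcal F_{s-1}].$$
By (C.8) and Chebyshev's inequality, on $\{Z_{s-1}>0\}$,
$$P\Big\{Z_s<\Big(1-\frac1{2k}\Big)Z_{s-1}\,\Big|\,\mathcal F_{s-1}\Big\}\le\frac{4k^2D^4}{Z_{s-1}}.$$
Until the first such drop, $Z_s\ge Z_{t-k}/2$, because $(1-1/(2k))^k\ge1/2$. A union bound over the time of the first drop gives, for $z>0$,
$$P\{Z_t=0\}\le P\{Z_{t-k}<z\}+8k^3D^4/z.\tag{C.9}$$

By (C.2), $\lambda^k\delta u<\delta\varepsilon$. Step 2, (C.7) and (2) therefore show that, with probability tending to one,
$$Z_{t-k}\ge cMh_{t-k}(\delta u)\ge cD\left(\frac{(1-\delta)\varepsilon}{\varepsilon_k(a')}\right)^{\alpha k}=:z .$$
By (C.1), the ratio in parentheses tends to $(1-\delta)^{-1}>1$. So $z$ grows exponentially in $k$, and the right side of (C.9) tends to zero. Finally, $Z_t>0$ implies $G_t\le\varepsilon$. Since $\delta$ is arbitrary, (ii) follows.

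### C.3. Part (iii)

We have $d_t(x_t^{\min})\le G_t$, so by (ii) it remains to bound $d_t(x_t^{\min})$ from below.

Fix $\delta\in(0,1)$. Take $a=(1+\delta)a_0$, $\varepsilon=(1+\delta)^{1/\alpha}g_M$ and $u=u_\delta$, and define $k$ by (C.2). In the notation of Appendix A, a particle with gap at most $\varepsilon$ at time $t$ has a parent $j$ with $T_{t-1}^{(j)}\le\varepsilon$. For $0<v\le\varepsilon$, the fan-out bound, (A3) and (A.2) give
$$\begin{aligned}P\big\{\exists i:\ G_t^{(i)}\le\varepsilon,\ \xi_t^{(i)}\le v\big\}&\le Dav^\alpha\nu_{t-1}(\varepsilon)\\&\le\Big(\frac\varepsilon{\varepsilon_k(a)}\Big)^{\alpha k}\Big(\frac v\varepsilon\Big)^\alpha\frac{\Gamma(1+\alpha k)}{\Gamma(1+\alpha)\Gamma(1+\alpha k-\alpha)}\\&=\big((1+\delta)^2+o(1)\big)^k\,(v/\varepsilon)^\alpha\,O(k^\alpha).\end{aligned}$$
This tends to zero for $v=\varepsilon(1+\delta)^{-3k/\alpha}$. By (ii), $P\{G_t\le\varepsilon\}\to1$, and therefore $P\{d_t(x_t^{\min})>v\}\to1$. Now
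$$\log(1/v)=\Big(\ell+\frac3\alpha\log(1+\delta)+o(1)\Big)\kappa,\qquad\log(1/g_M)=(\ell+o(1))\kappa .$$
Letting $\delta\to0$ proves (iii). □
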